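# From Cooperation to Braess Paradox on Parallel Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ users who split their demands over parallel links with smooth, increasing, convex delays. Each user minimizes a weighted average of all users' costs, with total weight at most $\alpha<1/2$ on the others. We ask how little cooperation is enough for a new link to raise the total cost. We first characterize the cooperation matrices for which this can happen. For $n\ge3$, such a matrix exists exactly when $\alpha>1/n$, and M/M/1 links suffice. With $\alpha=(2+o(1))/n$, a new M/M/1 link can raise the cost of every user. We then show that the worst factor by which one new link can multiply the total cost, over all such delays and any number of links, is $n\alpha^2/4+O(1+n\alpha^3)$. In all our examples the equilibrium is unique, both before and after the link is added.

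## I. Introduction

A new link can make a network worse when routing is left to its users [2]. For selfish users this effect, the Braess paradox, is tied to topology. It can be arbitrarily severe in large networks [3] and in load balancing networks [4]. For infinitesimal users it is absent from series-parallel networks [5] and from matroid structures [6]; see [7] for a recent characterization. For finitely many selfish users on parallel links the equilibrium is unique [8], and adding M/M/1 capacity does not raise any user's marginal cost [9].

Azad, Altman and El-Azouzi [1] let each user weigh the costs of the others, and observed the paradox numerically in that model. Their conclusion attributes it to parallel M/M/1 links. The supporting example, however, adds the cross links $l_3,l_4$ of their load balancing network. It also uses degrees of cooperation of at least $0.9$, and it has a second equilibrium in which nobody loses. Later work on altruism compares different attitudes in a fixed network [10], [11]. To our knowledge, it has remained open whether low cooperation can produce the paradox on parallel links. We settle this when every user gives itself weight above $1/2$.

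Firstly, we identify when the paradox exists. A cooperation matrix is immune exactly when an explicit set function is monotone. This gives the sharp threshold $1/n$ on the degree of cooperation.

Secondly, we determine its size. The worst ratio of total costs is $\Theta(1+n\alpha^2)$, with leading term $n\alpha^2/4$ when $\alpha\to0$ and $n\alpha^2\to\infty$. The paradox thus appears at $\alpha=1/n$ and becomes unbounded beyond the scale $1/\sqrt n$.

Section II gives the model and Section III a numerical example. Section IV describes the equilibria. Sections V and VI treat the existence and the size of the paradox, and Section VII concludes.

## II. System model

A set $\mathcal I=\{1,\dots,n\}$ of users shares finitely many parallel links. User $i$ splits a demand $r^i>0$ into flows $f^i_l\ge0$. Write $\mathbf f_l=(f^i_l)_{i\in\mathcal I}$ and $f_l=\sum_i f_l^i$. The cost of user $i$ and the total cost are
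$$J^i=\sum_l f^i_lT_l(f_l),\qquad J=\sum_iJ^i .$$

**Assumption 1.** Each delay $T_l$ is positive, convex and continuously differentiable, with $T_l'>0$, on an interval $[0,C_l)$. If $C_l<\infty$, then $T_l$ tends to infinity at $C_l$ and is infinite from there on.

An M/M/1 link has $T_l(x)=1/(C_l-x)$.

### A. Nash equilibrium

As in [1], user $i$ minimizes $\hat J^i=\sum_k\alpha^i_kJ^k$, where $\alpha^i_k\ge0$ and $\sum_k\alpha^i_k=1$. An equilibrium is a flow with finite delays at which no user $i$ can lower $\hat J^i$ alone.

**Definition 1.** The cooperation matrix $(\alpha^i_k)$ has *degree at most $\alpha$* if $\alpha^i_i\ge1-\alpha$ for all $i$.

Throughout, $\alpha<1/2$. Put
$$\beta=\frac{\alpha}{1-\alpha}<1,\qquad B_{ik}=\frac{\alpha^i_k}{\alpha^i_i},\qquad E=B-\mathrm{Id}.$$
Then $E\ge0$ has row sums at most $\beta$. Since $\hat J^i$ is convex in the flow of user $i$, a flow is an equilibrium exactly when each user $i$ uses only links that minimize
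$$K^i_l=T_l(f_l)+T_l'(f_l)\,(B\mathbf f_l)_i. \tag{1}$$

### B. Braess ratio

We add one link, called link $0$, keeping the demands and the cooperation matrix. The other links are *old*. A tilde marks quantities at an equilibrium of the enlarged network.

**Definition 2.** The paradox occurs if $\tilde J>J$. The ratio $\mathrm{BR}(n,\alpha)$ is the supremum of $\tilde J/J$ over all such pairs of equilibria with $n$ users and degree at most $\alpha$.

An unused new link shows that $\mathrm{BR}(n,\alpha)\ge1$.

## III. Numerical illustration of the role of cooperation

User 1 is selfish and has demand $442$. Twenty other users have demand $245$ each, and give weight $2/3$ to themselves and $1/3$ to user 1. The delays are
$$T_1(x)=136+x,\qquad T_2(x)=5440+x/239,\qquad T_0(x)=4936+x .$$
The following flows satisfy the equilibrium condition exactly. Here $i$ is any user other than 1.

| | Link | $f^1_l$ | $f^i_l$ | Delay | $K^1_l$ | $K^i_l$ |
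|---|---|---|---|---|---|---|
| Before | 1 | 442 | 221.1 | 5000 | 5442 | 5442.1 |
| | 2 | 0 | 23.9 | 5442 | 5442 | 5442.1 |
| After | 0 | 21 | 22.5 | 5407 | 5428 | 5440 |
| | 1 | 421 | 222.5 | 5007 | 5428 | 5440 |
| | 2 | 0 | 0 | 5440 | 5440 | 5440 |

The cost of user 1 rises from $2{,}210{,}000$ to $2{,}221{,}494$. The cost of every other user rises from $1{,}235{,}563.8$ to $1{,}235{,}715$.

User 1 moves 21 units off the fast link. The others then have less reason to spare that link, and each adds $1.4$ units to it. Together they add more than user 1 removed.

## IV. Structure of the equilibrium

### A. An effective number of users

For $S\subseteq\mathcal I$, let $\omega(S)$ be the vector supported on $S$ with $(B\omega(S))_i=1$ for all $i\in S$. Put
$$\kappa(S)=\sum_i\omega_i(S)=\mathbf 1^{\top}B_S^{-1}\mathbf 1,\qquad \kappa(\emptyset)=0,$$
where $B_S$ is the principal submatrix on $S$. For selfish users, $\kappa(S)=|S|$.

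The number $\kappa(S)$ is the magnitude of $B_S$ in the sense of Leinster [12]. Its change when a player is removed also underlies the key player problem of [13]. The use of positive vectors $B_S^{-1}\mathbf 1$ to obtain nested supports is known from linear complementarity [14].

**Lemma 1.** *Let $S\neq\emptyset$.*

*(a) We have $1-\beta\le\omega_i(S)\le1$ for $i\in S$, and $(B\omega(S))_i\le\beta$ for $i\notin S$. Also $\kappa(S)\ge1$, strictly if $|S|\ge2$.*

*(b) If $S\subseteq S'$, then $1/\kappa(S')-1/\kappa(S)\le\eta:=\big((1-\beta)^{-1/2}-1\big)^2$.*

*(c) If $\beta\le1/10$ and $S_1\subset\dots\subset S_n$ with $|S_m|=m$, then for $1\le k\le n$,*
$$\sum_{m=k+1}^n\log^+\frac{\kappa(S_{m-1})}{\kappa(S_m)}\le2\beta\Big(1+\log\frac nk\Big).$$

*Proof.* (a) The map $w\mapsto\mathbf 1-E_Sw$ is a contraction in the maximum norm and sends $[0,1]^S$ into $[1-\beta,1]^S$. Its fixed point is $\omega(S)$. The other claims follow from the row sum bound and from $1=(B\omega(S))_i$ for $i\in S$.

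(b) Let $k=|S|<|S'|$. By (a) and Cauchy–Schwarz,
$$\frac1{\kappa(S')}\le\frac{(1+\sqrt\eta)^2}{k+1}\le\frac1k+\eta\le\frac1{\kappa(S)}+\eta .$$

(c) Expand $\kappa(S_m)=\sum_{p\ge0}(-1)^p\,\mathbf 1^\top E_{S_m}^p\mathbf 1$. Each number $\mathbf 1^\top E_{S_m}^p\mathbf 1$ is nondecreasing in $m$ and at most $\beta^pm$. Let $o_m\le\beta m/(1-\beta^2)$ be their sum over odd $p$. Then $\kappa(S_{m-1})-\kappa(S_m)\le o_m-o_{m-1}$. Summation by parts bounds the sum in (c) by
$$\sum_{m=k+1}^n\frac{o_m-o_{m-1}}{(1-\beta)m}\le\frac{\beta\,(1+\log(n/k))}{(1-\beta)(1-\beta^2)} .\qquad\blacksquare$$

### B. Equilibrium in parallel links

We cut the demand vector $\mathbf r$ into layers. Start from $\mathbf r$ at depth $x=0$. At depth $x$, let $A(x)$ be the set of users with positive remaining demand, and reduce the remaining demand at rate $\omega(A(x))$. After at most $n$ linear phases nothing is left, say at depth $D$. Thus $A(x)$ decreases from $\mathcal I$ to $\emptyset$, and
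$$\mathbf r=\int_0^\infty\omega(A(x))\,dx .$$
The layers do not depend on the network.

At an equilibrium, put $t_l=T_l(f_l)$, $c_l=1/T_l'(f_l)$ and
$$c(t)=\sum_{t_l<t}c_l,\qquad \rho(t)=\sum_lc_l(t-t_l)^+ .$$

**Proposition 1.** *Every equilibrium satisfies $\mathbf f_l=c_l\int_{t_l}^\infty\omega(A(\rho(t)))\,dt$.*

*Proof.* Call the right side $\mathbf g_l$. The substitution $x=\rho(t)$ gives $\sum_l\mathbf g_l=\mathbf r$. By Lemma 1(a), the function
$$t\mapsto t+\int_t^\infty\big(B\omega(A(\rho(u)))\big)_i\,du$$
is constant as long as $i\in A(\rho(t))$, and increasing afterwards. Hence $g^i_l>0$ only on links that minimize $t_l+(B\mathbf g_l)_i/c_l$. By (1), $\mathbf f$ has the same property.

Put $\mathbf e=\mathbf f-\mathbf g$. The two optimality conditions give $\sum_le^i_l(B\mathbf e_l)_i/c_l\le0$ for every $i$. Choose $i$ to maximize $\|e^i\|^2=\sum_l(e^i_l)^2/c_l$. By Cauchy–Schwarz the preceding sum is at least $(1-\beta)\|e^i\|^2$. So $\mathbf e=0$. ∎

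Define $\lambda$ by $\rho(\lambda)=D$, and let
$$\kappa_t=\kappa(A(\rho(t))),\qquad h(t)=\int_t^\infty\kappa_u\,du,\qquad s(t)=\int_0^{\rho(t)}\kappa(A(x))\,dx .$$
The function $h$ is piecewise linear and nonincreasing, and it is positive exactly for $t<\lambda$. Since $s'(t)=c(t)\kappa_t$ almost everywhere, Proposition 1 gives
$$f_l=c_lh(t_l),\qquad s(t)=\sum_{t_l<t}f_l-c(t)h(t). \tag{2}$$

### C. Comparison of two equilibria

Let $z=\tilde f_0$. For old links put $\Delta_l=\tilde f_l-f_l$, and define
$$P(t)=\sum_{l\text{ old},\ \tilde t_l<t}\Delta_l,\qquad F=\sum_{l\text{ old}}(-\Delta_l)^+=z+\sum_{l\text{ old}}\Delta_l^+ .$$
In particular $F\ge\max\{z,P(t)\}$.

**Lemma 2.** *We have $J\ge\tilde\lambda F$ and $\tilde J-J\le\int_0^{\tilde\lambda}(\tilde\kappa_t-1)P(t)\,dt$.*

*Proof.* By (2), the convex function $xT_l(x)$ has derivative $m_l=\tilde t_l+\tilde h(\tilde t_l)$ at $\tilde f_l$. So $\tilde f_l\tilde t_l-f_lt_l\le m_l\Delta_l$ for old links.

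If $\tilde t_l<\tilde\lambda$, then $m_l-\tilde\lambda=\int_{\tilde t_l}^{\tilde\lambda}(\tilde\kappa_t-1)\,dt\ge0$. Otherwise $m_l\ge\tilde\lambda$ and $\Delta_l\le0$, since the link is empty afterwards. In both cases $f_lt_l\ge\tilde\lambda(-\Delta_l)^+$, which proves the first claim.

The new link costs at most $\tilde\lambda z=-\tilde\lambda\sum_l\Delta_l$. Hence $\tilde J-J\le\sum_l(m_l-\tilde\lambda)\Delta_l$, which proves the second. ∎

Choose points $-\infty=y_0<y_1<\dots<y_Q=\max\{\lambda,\tilde\lambda\}$ with $h(y_j)=\tilde h(y_j)=:h_j$ for $j\geq1$, such that $\tilde h-h$ does not change sign on any *block* $[y_{j-1},y_j)$. Label a block *gaining* if $\tilde h\ge h$ on it, and *losing* otherwise. For $1\le j<Q$ we have $h_j>0$, so $y_j<\min\{\lambda,\tilde\lambda\}$.

If $\Delta_l>0$, then $\tilde h(\tilde t_l)>h(t_l)$ by (2), so $\tilde h>h$ on all of $[t_l,\tilde t_l]$. Both delays of link $l$ therefore lie in one gaining block. Likewise, if $\Delta_l<0$, both lie in one losing block. We assign each link to the block that contains its delays. Links in no block carry no flow.

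If $\Delta_l\ge0$ and $y\ge\tilde t_l$, convexity gives $\tilde c_l\le c_l$ and
$$c_l(y-t_l)-\tilde c_l(y-\tilde t_l)\ge c_l(\tilde t_l-t_l)\ge\Delta_l. \tag{3}$$
Symmetrically, the left side is at most $\Delta_l$ if $\Delta_l\le0$ and $y\ge t_l$. With sums over the old links of block $j$, put
$$g_j=\sum\Delta_l,\qquad a_j=g_j+h_j\sum(c_l-\tilde c_l),\qquad b_j=\sum\big[c_l(y_j-t_l)-\tilde c_l(y_j-\tilde t_l)\big].$$
Then
$$a_j,b_j\ge g_j\ge0\ \text{ (gaining)},\qquad a_j,b_j\le g_j\le0\ \text{ (losing)}. \tag{4}$$
Finally, put $\sigma_j=\tilde s(y_j)-s(y_j)$ and $\delta_j=\tilde\rho(y_j)-\rho(y_j)$.

**Lemma 3.** *If the first $j$ blocks do not contain the new link, then $\Delta_l=0$ on all their links.*

*Proof.* By induction, the earlier blocks are unchanged. So $\sigma_j=a_j$ and $\delta_j=-b_j$. In both equilibria $s$ is the same nondecreasing function of $\rho$, hence $\sigma_j\delta_j\ge0$. Now (4) forces $g_j=0$, and the terms of $g_j$ have a common sign. ∎

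The same argument applies to two equilibria of one network and shows that their link totals agree. By Proposition 1 they then coincide. Every equilibrium that we exhibit is therefore the only one.

## V. Existence of the paradox

We first turn any decrease of $\kappa$ into an example.

**Proposition 2.** *Let $S\subset S'$ satisfy $a:=\kappa(S)>b:=\kappa(S')$. Put $m=\kappa(\mathcal I)$, $\mathbf u=\omega(\mathcal I)$, $\mathbf v=\omega(S')$ and $\mathbf w=\omega(S)$.*

*(a) The paradox occurs in some network in which all links, including the new one, are M/M/1.*

*(b) This network can be chosen so that $\tilde J^i>J^i$ for all $i$, provided that $(a-b)u_i+(1+a)v_i-(1+b)w_i>0$ for all $i$.*

*(c) With two old links and delays satisfying Assumption 1, $\tilde J/J$ can be arbitrarily close to*
$$1+\frac{(m-1)(a-b)}{a(b+1)} .$$

*Proof.* Take $d,d_1,d_2>0$, $p,q\in(0,1)$, and demands $\mathbf r=d\mathbf u+d_1\mathbf v+d_2\mathbf w$. The old network consists of link 1 and $L$ identical spare links, whose data carry the index 2. Consider these flows:

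| | Link 1 | Spare links, shared equally | Link 0 |
|---|---|---|---|
| Before | $d\mathbf u+d_1\mathbf v+qd_2\mathbf w$ | $(1-q)d_2\mathbf w$ | absent |
| After | $d\mathbf u+p(d_1\mathbf v+d_2\mathbf w)$ | $0$ | $(1-p)(d_1\mathbf v+d_2\mathbf w)$ |

We will choose the delays so that $\tilde c_1=1$ and
$$t_2=t_1+\frac{d+d_1}{c_1},\qquad Lc_2=\frac{1-q}{q}\,c_1,\qquad \tilde t_0=\tilde t_1+d,\qquad\tilde c_0=\frac{1-p}{p}. \tag{5}$$

Before the addition, $K^i_2-K^i_1=d_1(1-(B\mathbf v)_i)/c_1$. This is nonnegative and vanishes on $S'\supset S$, so the first flow is an equilibrium. Afterwards, $K^i_0=K^i_1\le\tilde t_1+d+p(d_1+d_2)$ for all $i$. So the second flow is an equilibrium if
$$T_2(0)\ge\tilde t_1+d+p(d_1+d_2). \tag{6}$$

For a constant $\xi>1$ and a small $\varepsilon>0$, set
$$(1-p)d_1=\varepsilon(1+\xi a),\qquad pd_2=\varepsilon(1+\xi b).$$
We realize (5) in two ways.

*M/M/1 links.* Define $p$ by $(1-p)/p=(1+d)^{-2}$. Take $C_1=\tilde f_1+1$, $C_0=\tilde f_0+1/(1+d)$ and $C_2=f_2+1/t_2$, with $t_2$ given by (5). The remaining condition is $L=(1-q)t_2^2/(qt_1^2)$. Its right side is continuous for small $q>0$ and tends to infinity as $q\to0$. It is therefore an integer for arbitrarily small $q$.

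*General links.* Take $d=L=1$ and any $p$. Let $T_1(x)=\varepsilon^2+x-f_1$ for $x\ge f_1$, and $T_1(x)=\varepsilon^2e^{(x-f_1)/\varepsilon^2}$ for $x\le f_1$. This is a smooth version of the elbow delay of [10]. Let $T_0,T_2$ be the affine functions determined by (5). They are positive for small $\varepsilon$ and $q$.

In both cases, let $q\to0$ with $\varepsilon$ fixed. Then $t_2-T_2(0)\to0$ and $\tilde f_1-f_1\to g:=\varepsilon(a-b)$. The limiting values satisfy
$$\tilde t_1-t_1=g+O(\varepsilon^2),\qquad 1/c_1=1-\chi g+O(\varepsilon^2),$$
with $\chi=2$ in the first case and $\chi=0$ in the second. Since $d_1-p(d_1+d_2)=\xi g$, the slack in (6) tends to $(\xi-1-\chi d)g+O(\varepsilon^2)$. So (6) holds if $\xi>1+\chi d$, once $\varepsilon$ and then $q$ are small.

In the same limit,
$$J^i=t_1r^i+(t_2-t_1)d_2w_i,\qquad \tilde J^i=\tilde t_1r^i+d(1-p)(d_1v_i+d_2w_i).$$
Subtracting, and then summing over users, we obtain
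$$\tilde J^i-J^i=\varepsilon d\,\big[(a-b)u_i+(1+\xi a)v_i-(1+\xi b)w_i\big]+O(\varepsilon^2),$$
$$\tilde J-J=\varepsilon d\,(m-1)(a-b)+O(\varepsilon^2).$$
Lemma 1(a) gives $m>1$, which proves (a). Taking $d$ small and $\xi=1+3d$ proves (b). For the general links, $J=\varepsilon a(1+\xi b)/p+O(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $p,\xi\to1$ proves (c). ∎

**Theorem 1.** *Under Assumption 1, the following are equivalent for a cooperation matrix of degree below $1/2$.*

1. *$\kappa(S)\le\kappa(S')$ whenever $S\subseteq S'$.*
2. *For all demands, adding a link to parallel links never raises the total cost.*
3. *For all demands, adding an M/M/1 link to parallel M/M/1 links never raises the total cost.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Proposition 2(a).

Assume 1. We write the link totals as a nonnegative combination of selfish flows and apply the comparison argument of [8]. Let the phases of the layering end at depths $x_1<x_2<\cdots$, and let $\mu_k\ge0$ be the drop of $\kappa(A(x))$ at $x_k$. Define $\tau_k$ by $\rho(\tau_k)=x_k$, and put $\phi_{kl}=c_l(\tau_k-t_l)^+$. Then $\sum_l\phi_{kl}=x_k$, and (2) gives $f_l=\sum_k\mu_k\phi_{kl}$. The same holds after the addition, with the same $x_k$ and $\mu_k$.

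Let $U$ be the set of old links with $\Delta_l>0$. If $\tilde\tau_k\le\tau_k$, then $\tilde\phi_{kl}\le\phi_{kl}$ on $U$. If $\tilde\tau_k>\tau_k$, then $\tilde\phi_{kl}\ge\phi_{kl}$ on all other old links. Either way $\sum_{l\in U}\tilde\phi_{kl}\le\sum_{l\in U}\phi_{kl}$.

Summing with weights $\mu_k$ gives $\sum_{l\in U}\Delta_l\le0$, so $U$ is empty. Thus $P\le0$, and Lemma 2 gives $\tilde J\le J$. ∎

**Theorem 2.** *Let $n\ge3$ and $\alpha<1/2$, and let Assumption 1 hold.*

*(a) If $\alpha\le1/n$, no matrix of degree at most $\alpha$ admits the paradox on parallel links.*

*(b) If $\alpha>1/n$, some matrix of degree at most $\alpha$ admits it on parallel M/M/1 links.*

*(c) If $(n-1)\alpha(1-2\alpha)>2(1-\alpha)^2$, the example in (b) can be chosen so that every user's cost rises strictly.*

*Proof.* (a) Here $\beta\le1/(n-1)$, so the column sums of $E$ are at most 1. Let $S\subseteq S'$. The map $y\mapsto\mathbf 1-E_{S'}^\top y$ sends $[0,1]^{S'}$ into itself. By Brouwer's theorem there is $y\ge0$ with $y^\top B_{S'}=\mathbf 1^\top$. Restricting vectors to $S'$ and using Lemma 1(a),
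$$\kappa(S)=y^\top B_{S'}\omega(S)\le y^\top\mathbf 1=y^\top B_{S'}\omega(S')=\kappa(S').$$
Theorem 1 applies.

(b) Let $S$ consist of $N$ users other than user 1. Each gives weight $\alpha$ to user 1 and $1-\alpha$ to itself. All users outside $S$ are selfish. For $S'=S\cup\{1\}$ we obtain
$$a=N,\qquad b=N+1-N\beta,\qquad m=n-N\beta. \tag{7}$$
With $N=n-1$, the condition $a>b$ is exactly $\alpha>1/n$.

(c) The expression in Proposition 2(b) is positive for user 1, since $w_1=0$. For $i\in S$ we have $u_i=v_i=1-\beta$ and $w_i=1$, so it equals $(n-1)\beta(1-\beta)-2$. This is positive under the stated condition. ∎

## VI. Size of the paradox

By Lemma 2, an upper bound requires control of $P(t)$, the flow gained by the faster links. The difficulty is that gaining and losing blocks may alternate many times. The next proposition shows that their effects accumulate very little.

**Proposition 3.** *Let $\beta\le1/10$, $z>0$ and $t<\tilde\lambda$. Suppose that $k=|A(\tilde\rho(t))|\ge\max\{240,n\beta^3\}$. With $\epsilon=120/k$ and $\Lambda=(en/k)^{2\beta}$,*
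$$P(t)\le\epsilon z+\eta\Lambda(1+\epsilon)z .$$

*Proof.* **Step 1: the layer profile.** Define a step function $\theta$ on $[0,\sum_ir^i)$ by
$$\theta\Big(\int_0^x\kappa(A(u))\,du\Big)=\frac1{\kappa(A(x))},\qquad 0\le x<D .$$
Thus $\theta(s(u))=1/\kappa_u$ and $\rho(u)=\int_0^{s(u)}\theta$ for $u<\lambda$. The same function $\theta$ serves for the second equilibrium. Lemma 1(b) gives
$$\theta(x)-\theta(x')\le\eta\quad\text{for }x\le x'. \tag{8}$$

Let $\psi(x)$ be the product of the ratios $\theta(x')/\theta(x'-)$ over the downward jumps $x'\le x$ of $\theta$. Both $\psi$ and $\psi/\theta$ are nonincreasing.

On $X=[0,\tilde s(t)]$ every layer has at least $k$ users. Hence $\theta\le1/(0.9k)\le2/k$ on $X$. Refining the layers to a full chain and applying Lemma 1(c) gives $1/\Lambda\le\psi\le1$ on $X$. Moreover,
$$\log\Lambda\le2\beta\big(1+3\log(1/\beta)\big)\le1.6,$$
so $\Lambda\le5$. The downward jumps of $\theta$ on $X$ total at most $(\max_X\theta)\log\Lambda$. Its total variation on $X$ is therefore at most $4.2/(0.9k)\le5/k$.

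Put $M=\Lambda(1+\epsilon)z$. Since $\epsilon\le1/2$, we have $M\le10z$.

**Step 2: recurrences.** Let block $j_0$ contain the new link. By Lemma 3, nothing changes in earlier blocks, and we may assume that $t$ does not lie in one of them. Write $s_j=s(y_j)$, $\tilde s_j=\tilde s(y_j)$ and $\gamma_j=\tilde c(y_j)-c(y_j)$. By (2), for $j\ge j_0$,
$$G_j:=z+\sum_{i\le j}g_i=\sigma_j+\gamma_jh_j,\qquad G_Q=0 .$$
For $j<Q$ we have $\delta_j=\int_{s_j}^{\tilde s_j}\theta$, so $\delta_j$ and $\sigma_j$ have the same sign.

Suppose first that $j=j_0<Q$. Define $\nu_j(\tilde s(u))=\tilde c_0/\tilde c(u)$ for $\tilde t_0<u<y_j$, and $\nu_j=0$ elsewhere. Then $0\le\nu_j\le1$. Substitution gives $\int\nu_j=z-\tilde c_0h_j\in(0,z]$ and $\int\theta\nu_j=\tilde c_0(y_j-\tilde t_0)$. Hence
$$\sigma_j=\int\nu_j+a_j,\qquad\delta_j=\int\theta\nu_j-b_j. \tag{9}$$

For $j_0<j<Q$, put
$$u_j=\gamma_{j-1}(h_{j-1}-h_j),\qquad \bar\theta_j=\frac{y_j-y_{j-1}}{h_{j-1}-h_j}.$$
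Separating the links of block $j$ from the earlier links gives
$$\sigma_j=\sigma_{j-1}+u_j+a_j,\qquad\delta_j=\delta_{j-1}+\bar\theta_ju_j-b_j. \tag{10}$$
We use two facts about these quantities.

- The number $\sigma_{j-1}+u_j$ lies between $\sigma_{j-1}$ and $G_{j-1}$.
- The number $1/\bar\theta_j$ is the mean over the block of both $\kappa_u$ and $\tilde\kappa_u$. So $\bar\theta_j$ lies between the extreme values of $\theta$ on $I_j=[s_{j-1},s_j]$, and also between those on $\tilde I_j=[\tilde s_{j-1},\tilde s_j]$.

**Step 3: blocks that end by $t$.** Let $W_j=[s_j,\tilde s_j]$. We show by induction that, for $j\ge j_0$ with $y_j\le t$,
$$\text{(i) }\sigma_j>0,\qquad\text{(ii) }\int_{W_j}\psi\le(1+\epsilon)z,\qquad\text{(iii) }\sum_{i\le j}|g_i|\le\epsilon z .$$
Such an index has $j<Q$ and $\tilde s_j\in X$. The three claims imply $\sigma_j\le M$ and $z/2\le G_j\le(1+\epsilon)z$.

*Claim (i).* For $j=j_0$, equations (4) and (9) give $\sigma_j>0$ in a gaining block and $\delta_j>0$ in a losing one. For a later gaining block, $\sigma_j\ge\min\{\sigma_{j-1},G_{j-1}\}>0$.

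For a later losing block, suppose $\delta_j\le0$. Let $y$ be the first zero of $\tilde\rho-\rho$ in $(y_{j-1},y_j]$. Then $\tilde s(y)=s(y)$ and $\tilde h(y)\le h(y)$. Comparing left derivatives gives $\tilde c(y)\le c(y)$. By (2),
$$\sum_{\tilde t_l<y}\tilde f_l\le\sum_{t_l<y}f_l .$$
Let $Y$ be the set of links of this block with $t_l<y$. They also have $\tilde t_l<y$, so $G_{j-1}+\sum_{l\in Y}\Delta_l\le0$. The symmetric form of (3) now gives
$$0=\tilde\rho(y)-\rho(y)\ge\delta_{j-1}+\gamma_{j-1}(y-y_{j-1})+G_{j-1}.$$
But $y-y_{j-1}\le\bar\theta_jh_{j-1}\le2h_{j-1}/k$, and $\gamma_{j-1}h_{j-1}=G_{j-1}-\sigma_{j-1}\ge-M$. The right side is thus at least $z/2-2M/k>0$, a contradiction.

*Claim (ii).* For $j>j_0$, let $\nu_j=1$ on $W_{j-1}$, let $\nu_j(\tilde s(u))=\gamma_{j-1}^+/\tilde c(u)$ for $y_{j-1}<u<y_j$, and let $\nu_j=0$ elsewhere. Then $0\le\nu_j\le1$ and
$$\int\nu_j=\sigma_{j-1}+u_j^+,\qquad\int\theta\nu_j=\delta_{j-1}+\bar\theta_ju_j^+ .$$
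Now allow $j=j_0$ as well. Take $\pi=\theta$ in a gaining block and $\pi=1$ in a losing block. By (4), (9) and (10), $\int\pi\,(1_{W_j}-\nu_j)\le0$.

The function $1_{W_j}-\nu_j$ is nonpositive to the left of $s_j$ and nonnegative to its right. Since $\psi/\pi$ is positive and nonincreasing,
$$\int\psi\,(1_{W_j}-\nu_j)\le\frac{\psi(s_j)}{\pi(s_j)}\int\pi\,(1_{W_j}-\nu_j)\le0 .$$
It remains to bound $\int\psi\nu_j$. It is at most $z$ if $j=j_0$. For $j>j_0$, it is at most $G_{j-1}$ if $\gamma_{j-1}>0$, and equals $\int_{W_{j-1}}\psi$ otherwise. Each bound is at most $(1+\epsilon)z$.

*Claim (iii).* By (4) and (9), $|g_{j_0}|\le|b_{j_0}|\le2M/k$. For $j_0<i\le j$, equations (4) and (10) give
$$|g_i|\le|\bar\theta_ia_i+b_i|=\Big|\int(\bar\theta_i-\theta)(1_{W_i}-1_{W_{i-1}})\Big|\le M\big(\operatorname{osc}_{I_i}\theta+\operatorname{osc}_{\tilde I_i}\theta\big).$$
Here osc denotes maximum minus minimum, and we used $W_{i-1}\setminus W_i\subseteq I_i$ and $W_i\setminus W_{i-1}\subseteq\tilde I_i$. Each family of oscillations sums to at most $5/k$. So $\sum_{i\le j}|g_i|\le12M/k\le\epsilon z$.

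**Step 4: the block containing $t$.** Let this be block $j$. By (iii), $P(t)\le\epsilon z+g_j^+$. It suffices to prove $g_j\le\eta M$ when the block is gaining. In that case $G_j>0$, so $j<Q$.

If $j=j_0$, put $\ell=\int\nu_j\le z$ and $H=[\tilde s_j-\ell,\tilde s_j]$. By (9), $H\subseteq W_j$ and $g_j\le b_j\le\int\theta(\nu_j-1_H)$. The function $\nu_j-1_H$ has integral zero. Its positive part has mass at most $\ell$ and lies to the left of its negative part. Hence (8) gives $g_j\le\eta\ell$.

If $j>j_0$, put $\ell=\sigma_{j-1}+u_j\in(0,M]$, so that $\sigma_j\ge\ell$. Let $\theta_i=\delta_i/\sigma_i$ be the mean of $\theta$ on $W_i$. Both endpoints of $W_j$ are at least those of $W_{j-1}$. Also $I_j$ precedes $W_j$, and $\tilde I_j$ follows $W_{j-1}$. By (8), each of
$$\theta_{j-1}-\theta_j,\qquad\bar\theta_j-\theta_j,\qquad\theta_{j-1}-\bar\theta_j$$
is at most $\eta$. By (10), $g_j\le b_j\le\theta_{j-1}\sigma_{j-1}+\bar\theta_ju_j-\theta_j\ell$. The last expression equals
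$$\begin{cases}\sigma_{j-1}(\theta_{j-1}-\theta_j)+u_j(\bar\theta_j-\theta_j)\le\eta\ell,&u_j\ge0,\\[2pt] \ell(\theta_{j-1}-\theta_j)+|u_j|(\theta_{j-1}-\bar\theta_j)\le\eta\sigma_{j-1},&u_j<0.\end{cases}$$
Both bounds are at most $\eta M$. ∎

**Theorem 3.** *Under Assumption 1, there is an absolute constant $K$ such that, for all $n$ and all $0<\alpha<1/2$,*
$$\frac{n\alpha^2}{4}\ \le\ \mathrm{BR}(n,\alpha)\ \le\ 240+(1+K\alpha)\frac{n\alpha^2}{4}.$$
*The lower bound needs only two old links. The upper bound holds for any number of links.*

*Proof.* For the lower bound, let $N=\lceil2/\beta\rceil$. If $n\le N$, then $n\alpha^2/4<1$ and there is nothing to prove. Otherwise $n\ge4$, and we use the matrix in (7). Since $2\le N\beta<2+\beta$, we have $a-b\ge1$, $b+1\le N$, $m-1\ge n-4$ and $N\le2/\alpha$. Proposition 2(c) gives
$$\mathrm{BR}(n,\alpha)\ge1+\frac{n-4}{N^2}\ge1+\frac{(n-4)\alpha^2}4\ge\frac{n\alpha^2}4 .$$

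For the upper bound we may assume $z>0$, since otherwise the two equilibria coincide. By Lemma 2,
$$\frac{\tilde J}{J}\le1+\sup_{t<\tilde\lambda}\frac{(\tilde\kappa_t-1)P(t)^+}{F}.$$
Fix $t$ and let $k=|A(\tilde\rho(t))|\ge\tilde\kappa_t$. The term under the supremum is at most $k-1$. In particular $\tilde J/J\le n$, which covers $\beta>1/10$ when $K$ is large.

Let $\beta\le1/10$. If $k\ge\max\{240,n\beta^3\}$, Proposition 3 and $F\ge z$ bound the term by
$$120+\eta k\Lambda+120\eta\Lambda\le122+e^{2\beta}\eta n .$$
Here we used $k\Lambda\le e^{2\beta}n$, $\Lambda\le5$ and $\eta<0.003$. For smaller $k$, use the bound $k-1$ together with $\beta^3\le\beta^2/4\le\eta$. Altogether,
$$\tilde J/J\le240+e^{2\beta}\eta n .$$
Finally, $e^{2\beta}\eta=(1+O(\alpha))\,\alpha^2/4$. ∎

## VII. Concluding Remarks

The paradox reported in [1] does occur on parallel M/M/1 links, and it needs neither strong altruism nor multiple equilibria. Among degrees of cooperation below $1/2$, one new link can raise the total cost exactly when the degree exceeds $1/n$. For every fixed positive degree, the worst ratio over convex delays grows linearly with the number of users.

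Two questions remain open. The threshold at which every user can lose lies between $1/n$ and $(2+o(1))/n$, and we have not determined its constant. Also, the lower bound in Theorem 3 uses an elbow-shaped delay, so it does not give the worst ratio for M/M/1 links alone.
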